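# The Dimension of the Set of Right-Hand Sides without Lagrange Multipliers in Smooth Nonlinear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a nonlinear program with $p$ constraints, let $E$ be the set of right-hand sides for which some local solution has no Lagrange multiplier. No qualification hypothesis is made. We study the supremum of the Hausdorff dimension of $E$ over all programs of class $C^k$, $k\ge2$, with given numbers of variables, inequalities, and equalities, the last not exceeding the first. We compute it exactly when $k=2$, and for every $k$ unless there is exactly one equality together with some inequalities. In that case, we give two-sided bounds. For inequality constraints, the dimension never exceeds $p-1/2$, whatever the number of variables, although every constraint qualification may fail at the solutions for a whole interval of right-hand sides.

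**Key Words.** Sensitivity, Lagrange multipliers, nonlinear programming, Sard's theorem, Hausdorff dimension.

## 1. Introduction

The behavior of a perturbed nonlinear program depends on whether its solution has a Lagrange multiplier. Bonnans (Ref. 1) studied both cases under the directional hypothesis of Gollan (Ref. 2); see also Gauvin and Janin (Ref. 3) and Bonnans and Shapiro (Ref. 4). He showed that, when there is no multiplier, the optimal cost falls at least like the square root of the perturbation. We ask how often this singular case can occur.

Let $E\subset\mathbb R^p$ be the set of right-hand sides for which it occurs. For inequality constraints, the calmness theorem of Clarke (Ref. 5) implies that $E$ has measure zero. With equalities, Burke (Ref. 6) obtained calmness on a dense set. Spingarn and Rockafellar (Ref. 7) used Sard's theorem to show that the active gradients are independent for almost all right-hand sides, provided that the order of differentiability is about the number of variables. Federer's refinement of Sard's theorem (Ref. 8, Theorem 3.4.3) bounds the dimension of the critical values, but gives nothing below that order. For definable data, the singular right-hand sides have dimension at most $p-1$; see Bolte, Hochart, and Pauwels (Ref. 9). In sub-Riemannian geometry, Rifford (Ref. 10) proved that the endpoints of singular minimizers form a null set under a rank-one hypothesis.

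Our aim is to find the sharp dimension of $E$, that is, the analogue of Federer's theorem for the multiplier rule. The starting point is that the cost cannot drop by $\sqrt\sigma$ over more than about $\sigma^{-1/2}$ disjoint steps of length $\sigma$. Under Gollan's hypothesis, this gives the bound $p-1/2$, even in a separable Banach space. The full answer depends on the smoothness, the number of variables, and the number of equalities. For instance, for $C^2$ programs in $n\ge4$ variables with at least one inequality, the supremum of the dimension is $p-1/2$ with no equality, $p-1/(n-1)$ with one, and $p$ with two. A gap between our bounds remains only when there is exactly one equality, together with inequalities, and $k\ge3$.

The decomposition in Section 4 adapts a method of Morse (Ref. 11), used with parameters by Moreira (Ref. 12). What is added is to follow the cost through the decomposition and to use optimality. The examples build on constructions of Whitney (Ref. 13) and Kaufman (Ref. 14).

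Section 2 gives the notation and the main theorem. Section 3 treats independent equality constraints. Section 4 constructs the charts that are used in Sections 5 and 6 to complete the upper bounds. Section 5 treats corank one, and Section 6 a single degenerate equality. The examples of Section 7 give the lower bounds.

## 2. Preliminaries

We consider

$$(\mathrm P(u))\qquad \min f(x),\quad\text{s.t.}\quad x\in\mathbb R^n,\quad g_I(x)\le u_I,\quad g_J(x)=u_J,$$

where $|I|=q$, $|J|=m$, $p=q+m\ge1$, and $f,g$ are of class $C^k$, with $k\ge2$ an integer. As in Ref. 1, $y\ll z$ means that $y_i\le z_i$ for the indices in $I$ and $y_i=z_i$ for those in $J$. The feasible set is $F(u)=\{x;\ g(x)\ll u\}$.

A Lagrange multiplier at $x\in F(u)$ is a vector $\lambda$ such that

$$f'(x)+\sum_i\lambda_ig_i'(x)=0,\qquad \lambda_I\ge0,\qquad \lambda_i(g_i(x)-u_i)=0,\quad i\in I.$$

We set

$$E=\{u\in\mathbb R^p;\ \mathrm P(u)\text{ has a local solution without Lagrange multiplier}\}.$$

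Hausdorff dimension is denoted by $\dim$. Let $D=D(n,m,q,k)$ be the supremum of $\dim E$ over all such programs. We assume that $n\ge\max(m,1)$ and define

$$\nu=n-\max(m,1),\qquad \delta=\max\Big\{\frac1k,\ \min\Big\{\frac12,\ \frac{\nu}{2k-2}\Big\}\Big\}.$$

**Theorem 2.1.** The following holds.

(i) If $m=0$, or if $m=1$ and $q=0$, then $D=p-1+\delta$.

(ii) If $m\ge2$, then
$$D=\max\Big\{p-1+\delta,\ \min\Big\{p,\ p-2+\frac{\nu+2}{k}\Big\}\Big\}.$$

(iii) Let $m=1$ and $q\ge1$. If $n\le k$, then $D=p-1+\delta$. If $n>k$, then
$$\min\Big\{\frac12,\frac{k-1}{n-1},\frac{k}{2n-k-2}\Big\}\ \le\ p-D\ \le\ \min\Big\{\frac12,\frac{k-1}{n-1},\frac{k}{2n-2k}\Big\}.$$

All these statements remain true if only global solutions are counted in $E$.

**Remark 2.1.** The bounds in (iii) coincide if $k=2$ or if $2n\le3k+2$, and their ratio tends to 1 as $n/k\to\infty$. We do not know $D$ in general in the remaining cases of (iii). For comparison, in case (i), Federer's theorem gives the bound $p-1+n/k$.

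We use maximum norms, and $C$ denotes a constant that may change. To *split* a set means to write it as a countable union of pieces. An upper bound on dimension need only be proved for each piece. Given two points $x,x'$, we write $\Delta f=f(x')-f(x)$, and similarly for other quantities.

Let $Z$ be the set of points $x$ that are local solutions of $\mathrm P(g(x))$ and have no multiplier. By the Farkas lemma, for each $x\in Z$ there is a direction $d$ with

$$f'(x)d<0,\qquad g'(x)d\ll0.\tag{1}$$

Let $Z_A$ be the corresponding set for the program that keeps only the constraints in $A$. Inactive constraints play no role locally, so

$$E\subset\bigcup_{A\supset J,\ A\ne\emptyset}g_A(Z_A)\times\mathbb R^{p-|A|}.$$

Multiplying a set by $\mathbb R$ raises its dimension by one. **It therefore suffices to bound the codimension of $g(Z)$, for programs with the same $n,m,k$ and at most $q$ inequalities.** In Sections 3–6, $p$ and $q$ refer to such a program.

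**Lemma 2.1.** Let $\sigma:P\to\mathbb R^r$ and $z:P\to\mathbb R^N$ be bounded maps, and let $\gamma\ge1$. If $|\Delta g|\le C(|\Delta\sigma|+|\Delta z|^\gamma)$ for all pairs of points of $P$, then $\dim g(P)\le r+N/\gamma$.

**Proof.** Cover the range of $(\sigma,z)$ by $O(\varepsilon^{-r-N/\gamma})$ boxes with sides $\varepsilon$ in $\sigma$ and $\varepsilon^{1/\gamma}$ in $z$. The points of $P$ corresponding to one box have an image of diameter $O(\varepsilon)$. □

## 3. The Case of Independent Equality Constraints

By Lemma 2.1 of Ref. 1, Gollan's hypothesis holds at $x$ for some direction of perturbation if and only if $g_J'(x)$ is onto. This is automatic when $m=0$.

**Theorem 3.1.** Let the variable $x$ range over a separable Banach space, let $f$ be $C^1$, and let $g$ have a locally Lipschitz derivative. The set of $u$ for which $\mathrm P(u)$ has a local solution $x$ without multiplier, with $g_J'(x)$ onto, has dimension at most $p-1/2$.

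**Proof.** The reduction of Section 2 still applies. Let $x\in Z$, with $g_J'(x)$ onto. Then $I\neq\emptyset$, since otherwise a multiplier exists.

We construct a path as in Theorem 3.1 of Ref. 1. Take $d$ satisfying (1), with $f'(x)d=-2$. By the inverse function theorem, a correction of $x+\tau d$ of size $O(\tau^2+|v-g_J(x)|)$ gives a point $y$ with $g_J(y)=v$. Hence there are $C,\eta>0$ such that, for $0\le\tau\le\eta$ and $\theta:=|v-g_J(x)|\le\eta$, this point satisfies

$$|y-x|\le C(\tau+\theta),\qquad f(y)\le f(x)-\tau+C\theta,\qquad g_i(y)\le g_i(x)+C(\tau^2+\theta),\quad i\in I.$$

Split the set of these points $x$ so that, on each piece, $C$ and $\eta$ are fixed, every point is optimal within distance $\eta$, and $x,f(x),g(x)$ vary little compared with $\eta$.

Let $x,x'$ belong to one piece. Take $v=g_J(x')$ and $\tau$ slightly larger than $|\Delta f|+C|\Delta g_J|$. Then $f(y)<f(x')$ and $|y-x'|<\eta$. Thus $y\notin F(g(x'))$, which means that $g_i(x')<g_i(y)$ for some $i\in I$. Letting $\tau$ decrease, we get

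$$\min_{i\in I}\Delta g_i\le C(|\Delta f|^2+|\Delta g_J|).$$

Fix $i_0\in I$, and let $\sigma\in\mathbb R^{p-1}$ have components $g_J$ and $g_i-g_{i_0}$, $i\in I\setminus\{i_0\}$. Then $\Delta g_{i_0}\le C(|\Delta\sigma|+|\Delta f|^2)$. Exchanging $x$ and $x'$ gives

$$|\Delta g|\le C(|\Delta\sigma|+|\Delta f|^2).$$

We conclude with Lemma 2.1. □

## 4. Descent Charts

We return to $\mathbb R^n$. A *descent chart* for a set $P\subset Z$ consists of:

- a partition $g=(s,h)$ of the constraints, where $s$ has $r$ components;
- a compact box $\Omega\subset\mathbb R^r\times\mathbb R^N$ and a Lipschitz map $\Gamma:\Omega\times[0,\tau_0]\to\mathbb R^n$, with $\tau_0>0$ and $P\subset\Gamma(\Omega\times\{0\})$;
- two exponents $j$ and $l$.

We require that each $x\in P$ minimize $f$ over the points of $F(g(x))$ in the range of $\Gamma$. We also require that, for $x=\Gamma(\sigma,z,0)\in P$, $y=\Gamma(\sigma',z',0)$, and $y'=\Gamma(\sigma',z',\tau)$,

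$$s(y)=\sigma',\qquad s(y')\ll\sigma',\qquad f(y')\le f(y)-\tau,\tag{2}$$

$$|f(y)-f(x)|\le C(|\sigma'-\sigma|+|z'-z|^l),\qquad |g(y)-g(x)|\le C(|\sigma'-\sigma|+|z'-z|^k),\tag{3}$$

$$h_i(y')-h_i(x)\le C(|\sigma'-\sigma|+|z'-z|^k+\tau^j),\quad\text{for all } i.\tag{4}$$

Finally, (4) must hold for the absolute value of the left-hand side if $h_i$ is an equality constraint, or if $r=p-1$.

**Proposition 4.1.** The set of $x\in Z$ with $\operatorname{rank}g'(x)=r$ splits into pieces that have descent charts with this value of $r$ and with $s'(x)$ onto. Each chart is of one of three types:

(I) $l=1$, $j=k$, and $N\le n-r$;

(II) $2\le l\le k-1$, $j=k+1-l$, and $N\le n-r-1$;

(III) $l=k$, $j=2$, $N\le n-r$, and $r\ge1$; in addition, $p>\max(m,1)$ if $r=p-1$.

We first prove a lemma. Call a submanifold $M$ *fibered* if $s|_M$ is a submersion. For a function $\varphi$, let $\partial_M\varphi$ be its differential along the fibers of $s|_M$.

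**Lemma 4.1.** Let $M$ be a fibered $C^i$ manifold, $i\ge1$, and let $Y\subset M$. Then $Y$ splits into pieces $Y'$, each contained in a fibered $C^i$ submanifold $M'\subset M$, such that $\partial_{M'}\varphi=0$ on $Y'$ for every $C^i$ function $\varphi$ on $M$ that vanishes on $Y$.

**Proof.** We use induction on the dimension of the fibers, the case of dimension zero being trivial. The points of $Y$ at which $\partial_M\varphi=0$ for all such $\varphi$ form one piece, with $M'=M$. Near any other point, $Y$ lies in the zero set of some $\varphi$ with $\partial_M\varphi\neq0$. This zero set is a fibered $C^i$ manifold of lower dimension, to which the induction hypothesis applies. Countably many such neighborhoods suffice. □

**Proof of Proposition 4.1.**

(a) *Choice of $s$.* If $f'(x)$ is not in the span of the $g_i'(x)$, let $s$ be any $r$ constraints with independent gradients at $x$.

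Otherwise, take $d$ satisfying (1), and let $A=\{i;\ g_i'(x)d=0\}$. This set contains $J$. It does not contain all indices, because $f'(x)d\ne0$. Choose for $s$ a maximal independent family in $A$, completed to $r$ independent constraints. At least one index outside $A$ is used, so $r\ge1$.

In both cases, complete $s$ by $n-r$ of the original variables to a $C^k$ coordinate system near $x$. The derivatives of $h$ in these $n-r$ coordinates vanish at $x$. In the second case, so do those of $f$. We may then choose a rational vector $e\in\mathbb R^r$, close to a positive multiple of $s'(x)d$, with $e_i=0$ for $i\in A$ and $e_i<0$ otherwise, such that the derivative $\partial_e$ in the direction $(e,0)$ satisfies

$$\partial_ef(x)<-1,\qquad \partial_eh_i(x)=0\ \ (i\in A),\qquad \partial_eh_i(x)<0\ \ (i\notin A).\tag{5}$$

After splitting, all these choices are the same on a set $Y_k$ contained in an open coordinate neighborhood $M_k$. We may also assume that each $x\in Y_k$ minimizes $f$ over $F(g(x))\cap M_k$.

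(b) *A flag of manifolds.* For $i=k-1,\dots,2$, apply Lemma 4.1 in class $C^i$ to $(M_{i+1},Y_{i+1})$, and call a resulting pair $(M_i,Y_i)$. Before the next step, split further so that $M_i$ has a single fibered chart and $\partial_{M_i}f$ vanishes either everywhere or nowhere on $Y_i$. We obtain countably many flags

$$M_2\subset\dots\subset M_k,\qquad Y_2\subset\dots\subset Y_k,$$

whose sets $Y_2$ cover $Y_k$. Fix one flag, and let $N$ be the dimension of the fibers of $M_2$.

Let $l$ be the largest $i$ such that $\partial_{M_i}f=0$ on $Y_i$, with $l=1$ if there is none. The second case of (a) is the case $l=k$. If $2\le l<k$, then $\dim M_l<\dim M_{l+1}$, whence $N\le n-r-1$.

(c) *Flatness.* We work near a point of $Y_2$. There, two points in the same fiber of $M_i$ are joined in that fiber by a path of length at most $C$ times their distance.

Let $1\le L\le k-1$, and let $\varphi$ be a $C^L$ function on $M_{L+1}$ that vanishes on $Y_{L+1}$. We claim that, for $2\le i\le L+1$ and for $x\in Y_2$, $y\in M_2$, $y'\in M_i$ in the same fiber,

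$$|\varphi(y')|\le C(|y-x|^L+|y'-y|^{L+2-i}).\tag{6}$$

This is clear for $L=1$. Let $L\ge2$. The components of $\partial_{M_L}\varphi$ are $C^{L-1}$ functions on $M_L$ that vanish on $Y_L$, so the induction hypothesis applies to them. Integration from $x$ to $y$ in $M_2$ gives $|\varphi(y)|\le C|y-x|^L$.

If $i=L+1$, then (6) follows because $\varphi$ is Lipschitz. If $i\le L$, integration from $y$ to $y'$ in $M_i\subset M_L$ gives

$$|\varphi(y')-\varphi(y)|\le C|y'-y|\,(|y-x|^{L-1}+|y'-y|^{L+1-i}).$$

Now (6) follows from Young's inequality.

Apply (6) to $\partial_{M_k}h$, with $L=k-1$, and, if $l\ge2$, to $\partial_{M_l}f$, with $L=l-1$. The same integrations yield, for $2\le i\le k$,

$$|h(y')-h(x)|\le C(|y-x|^k+|y'-y|^{k+2-i}),\qquad |f(y)-f(x)|\le C|y-x|^l.\tag{7}$$

The last estimate is trivial if $l=1$.

(d) *The chart.* Let $\Gamma(\sigma,z,0)$ parametrize $M_2$ locally, with $s=\sigma$. Countably many such parametrizations cover $Y_2$. It suffices to check (3) and (4) for $\sigma'=\sigma$, since $\Gamma$ will be Lipschitz. Thus (3) follows from (7).

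If $l<k$, then $(s,f)$ is a submersion on $M_{l+1}$ near our point. Complete it to a coordinate system on $M_{l+1}$. Define $\Gamma(\sigma,z,\tau)$ from $\Gamma(\sigma,z,0)$ by lowering the coordinate $f$ by $\tau$. Then (2) holds, and (7) with $i=l+1$ gives (4) with absolute values and $j=k+1-l$.

If $l=k$, set $\Gamma(\sigma,z,\tau)=\Gamma(\sigma,z,0)+\tau(e,0)$ in the coordinates of (a). By (5), locally, (2) holds and $h_i$ decreases with $\tau$ for $i\notin A$. For $i\in A$, the $C^{k-1}$ function $\partial_eh_i$ vanishes on $Y_k$. By (6) and Taylor's formula,

$$|h_i(y')-h_i(y)|\le C(\tau|y-x|^{k-1}+\tau^2)\le C(|y-x|^k+\tau^2).$$

This gives (4) with $j=2$, with absolute values for $i\in A$.

Finally, suppose that $l=k$ and $r=p-1$. The single index of $h$ belongs to $A$, since otherwise the curve $\Gamma(\sigma,z,\cdot)$ would be a feasible descent path from $x$. Thus $A$ is nonempty, contains $J$, and omits some index. Hence $p>\max(m,1)$. □

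## 5. The Case of Corank One

The gradients of the constraints are dependent at each point of $Z$, so $r\le p-1$.

**Proposition 5.1.** If $P$ is a piece given by Proposition 4.1 with $r=p-1$, then $\dim g(P)\le p-1+\delta$.

**Proof.** Here $h$ is scalar. For $x=\Gamma(\sigma,z,0)\in P$, let $\beta_x(\tau)=h(\Gamma(\sigma,z,\tau))-h(x)$. By (2) and the optimality of $x$, the function $\beta_x$ has no zero in $(0,\tau_0]$.

Split $P$ so that, on each piece, the sign of $\beta_x$ is fixed, $|\beta_x(\tau_0)|\ge\eta$ for a fixed $\eta>0$, and $f,g$ vary little compared with $\eta$ and $\tau_0$. We treat the positive sign. The other case follows by applying the argument to $-h$.

Let $x=\Gamma(\sigma,z,0)$ and $x'=\Gamma(\sigma',z',0)$ lie in one piece, ordered so that $h(x')\ge h(x)$. Consider the curve

$$y(\tau)=\Gamma(\sigma',z,\tau).$$

By (2) and (3), we have $s(y(\tau))\ll s(x')$, and $f(y(\tau))<f(x')$ whenever

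$$\tau>\tau_1:=|\Delta f|+C|\Delta\sigma|.$$

Since $x'$ is optimal, $h(y(\tau))\neq h(x')$ for $\tau_1<\tau\le\tau_0$. On the other hand,

$$h(y(\tau_0))\ge h(x)+\eta-C|\Delta\sigma|>h(x').$$

By continuity, $h(y(\tau_1))\ge h(x')$. With (4), we obtain

$$|\Delta g|\le C(|\Delta\sigma|+|\Delta f|^j).$$

By (3), we also have $|\Delta g|\le C(|\Delta\sigma|+|\Delta z|^{jl})$. Two applications of Lemma 2.1 give

$$\dim g(P)\le p-1+\min\{1/j,\ N/(jl)\}.$$

For type (I), the minimum is at most $1/k$. For types (II) and (III), we have $j\ge2$, $jl\ge2k-2$, and $N\le\nu$. □

**Remark 5.1.** If $r\le p-2$, then (3) and Lemma 2.1 give Federer's bound $r+(n-r)/k$. This bound increases with $r$, and $p\ge\max(m,2)$. Hence, for these pieces,

$$\dim g(P)\le p-2+\frac{n-\max(m,2)+2}{k}.\tag{8}$$

## 6. The Case of One Degenerate Equality

We now assume that $m=1$. We write $a=g_I$, and $b$ for the equality constraint, so that $p=q+1$. The vector of ones is denoted by $\mathbf 1$.

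**Proposition 6.1.** Let $P$ be a piece given by Proposition 4.1, with $r\le q-1$ and with $b$ a component of $h$. Set $\alpha=N/k$. Then

$$\dim g(P)\le\begin{cases}q+1/j,&\text{if }\alpha\le1+1/j,\\[2pt] q+\dfrac{\alpha-1}{\alpha-1/j},&\text{otherwise.}\end{cases}$$

**Proof.** For $x=\Gamma(\sigma,z,0)\in P$, put $\beta_x(\tau)=b(\Gamma(\sigma,z,\tau))-b(x)$. By (4), $|\beta_x(\tau)|\le C\tau^j$.

For small $\tau=2^{-i}$, let $P_\tau$ be the set of $x'\in P$ for which there exist $x\in P$ and $\tau'\in[\tau,2\tau]$ with

$$b(x)+\beta_x(\tau')=b(x'),\qquad |\Delta a|\le\tau^j,\qquad|\Delta f|\le\tau/4.\tag{9}$$

We call $x$ a *witness* of $x'$.

(a) *Points in finitely many $P_\tau$.* Fix $\bar\tau=2^{-i_0}$, and consider the points of $P$ that belong to no $P_\tau$ with $\tau\le\bar\tau$. For such a point $x$, the function $\beta_x$ has no zero in $(0,\bar\tau]$, since otherwise $x$ would be its own witness.

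Split this set so that the sign of $\beta_x$ is fixed, $|\beta_x(\bar\tau)|\ge\eta>0$, and $b$ varies by less than $\eta$. Two points of one piece with different values of $b$ can be ordered so that $\Delta b=\beta_x(\tau')$ for some $\tau'\in(0,\bar\tau]$. Choose $\tau=2^{-i}$ with $\tau\le\tau'<2\tau$. As $x'\notin P_\tau$, one of the inequalities in (9) fails. Hence

$$|\Delta b|\le C\tau^j\le C(|\Delta a|+|\Delta f|^j).$$

By Lemma 2.1, these points contribute dimension at most $q+1/j$. This does not exceed the announced bound.

(b) *Boxes and intervals.* Fix $\tau$, and put $\varepsilon=\tau^j$. Divide $\Omega$ into boxes with sides at most $c\varepsilon$ in $\sigma$ and $c\varepsilon^{1/k}$ in $z$. Keep the boxes $Q$ for which $\Gamma(Q\times\{0\})$ contains a point $x_Q\in P$. Their number is

$$n_B=O(\varepsilon^{-r-\alpha})=O(\varepsilon^{1-q-\alpha}).$$

For all three types, $jl\ge k$. By (3), we can therefore choose $c$, independent of $\tau$, so that $|f-f(x_Q)|\le\tau/8$ on $\Gamma(Q\times\{0\})$.

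The set $T_Q=b(\Gamma(Q\times[\tau,2\tau]))$ is a compact interval. By (2) and (4), each of its elements is $b(y)$ for some $y$ in the range of $\Gamma$ with

$$f(y)\le f(x_Q)-7\tau/8,\qquad a(y)\le a(x_Q)+C_1\varepsilon\mathbf 1.\tag{10}$$

If $x'\in P_\tau$ has a witness in $\Gamma(Q\times\{0\})$, then, by (3) and (9),

$$b(x')\in T_Q,\qquad f(x')\ge f(x_Q)-3\tau/8,\qquad|a(x')-a(x_Q)|\le C_1\varepsilon.\tag{11}$$

Here $C_1$ does not depend on $\tau$.

(c) *Only the lowest interval is visible.* Fix an integer $K>2C_1+1$. Call $\lfloor a(x_Q)/\varepsilon\rfloor\in\mathbb Z^q$ the *level* of $Q$. Put two boxes in the same group if they have the same value of $\lfloor4f(x_Q)/\tau\rfloor$ and their levels differ by an integer multiple of $K\mathbf 1$. The levels in a group are totally ordered, and the number of groups is

$$n_G=O(\tau^{-1}\varepsilon^{1-q})=O(\varepsilon^{1-q-1/j}).$$

Let $x'$ and $Q$ be as in (11), and let $Q'$ be a box of the same group with a lower level. By (10) and (11), each element of $T_{Q'}$ is attained at a point $y$ with

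$$f(y)\le f(x_Q)-5\tau/8<f(x'),\qquad a(y)\le a(x').$$

The optimality of $x'$ gives $b(x')\notin T_{Q'}$. Thus $Q$ has the lowest level among the boxes of its group whose interval contains $b(x')$.

In each group, the endpoints of the intervals $T_Q$ cut their union into points and open intervals on which this lowest level is constant. The number of these parts is at most four times the number of boxes in the group, and their total length is bounded. By (11), $g(P_\tau)$ is therefore covered by $O(n_B)$ sets of the form

$$(\text{cube of side }O(\varepsilon)\text{ in }\mathbb R^q)\times(\text{interval}),$$

where the intervals have total length $O(n_G)$.

(d) *Conclusion.* For any $0<w\le\varepsilon$, we can thus cover $g(P_\tau)$ by at most

$$C(n_B+n_G/w)(\varepsilon/w)^q\le C\varepsilon\,(\varepsilon^{-\alpha}+\varepsilon^{-1/j}/w)\,w^{-q}$$

cubes of side $w$. Take $w=\varepsilon$ if $\alpha\le1+1/j$, and $w=\varepsilon^{\alpha-1/j}$ otherwise. The number of cubes is then $O(w^{-\gamma})$, where $\gamma$ is the announced bound.

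Since $w$ is a fixed positive power of $\tau=2^{-i}$, the series $\sum_i w^{\gamma'-\gamma}$ converges for each $\gamma'>\gamma$. The image of the set of points that belong to infinitely many $P_\tau$ therefore has dimension at most $\gamma$. □

**Proof of the Upper Bounds on $D$ in Theorem 2.1.** The points of corank one are covered by Proposition 5.1. If $m=1$ and $q=0$, there are no others.

Consider the points of corank at least two. If $m\ge2$, then (8) gives the bound in (ii). If $m\le1$ and $n\le k$, then (8) is at most $p-1$.

There remains the case $m\le1$ and $n>k$, in which $\delta=1/2$. Theorem 3.1 applies unless $m=1$ and $b'(x)=0$. At such points $b$ is not a component of $s$, and Proposition 6.1 applies. Its first bound is at most $p-1/2$. Its second bound increases with $\alpha$ and with $1/j$.

For type (I), we have $j=k$ and $\alpha\le n/k$, which gives $p-(k-1)/(n-1)$. For types (II) and (III), we have $j\ge2$ and $\alpha\le(n-1)/k$, which gives $p-k/(2n-k-2)$. □

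## 7. Examples

All examples use the same gluing procedure. Fix integers $N\ge1$ and $\ell\ge2$, and put $M=\ell^N$ and $\rho=1/(8\ell)$. Enumerate the grid $\{0,1/\ell,\dots,1-1/\ell\}^N$ as $y_0,\dots,y_{M-1}$, in increasing order if $N=1$. For a finite or infinite word $\omega$ with letters in $\{0,\dots,M-1\}$, set

$$y(\omega)=\sum_i\rho^{i-1}y_{\omega_i}.$$

We write $\eta$ for finite words, $|\eta|$ for the length of $\eta$, and $\eta^-$ for $\eta$ without its last letter.

The points $x(\omega)=y(\omega)$ have the following two properties.

(A) Distinct words of length $i$ give points at distance at least $7\rho^i$.

(B) Extending a word of length $i$ moves its point by at most $\rho^i$.

Consider any family $x(\omega)$ with these properties. Let $\chi$ be smooth, with values in $[0,1]$, equal to 1 on $\{|x|\le2\}$ and to 0 outside $\{|x|\le3\}$. Put

$$\chi_\eta(x)=\chi\big((x-x(\eta))/\rho^{|\eta|}\big),\qquad Q_\eta=\{x;\ |x-x(\eta)|\le3\rho^{|\eta|}\}.$$

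**Lemma 7.1.** Let $G_\eta$ be smooth maps such that the $C^k$ norm of $\chi_\eta(G_\eta-G_{\eta^-})$ is $O(\kappa^{|\eta|})$, with $\kappa<1$. Then

$$G=G_\emptyset+\sum_{\eta\ne\emptyset}\chi_\eta(G_\eta-G_{\eta^-})$$

is of class $C^k$, and the following holds.

(i) For an infinite word $\omega$, the derivatives of $G$ of order $0,\dots,k$ at $x(\omega)$ are the limits of those of $G_\eta$ at $x(\omega)$, as $\eta$ runs through the prefixes of $\omega$.

(ii) At any other point $x$, the value $G(x)$ is a convex combination of $G_{\eta^-}(x)$ and $G_\eta(x)$, where $\eta$ is the longest nonempty word with $x\in Q_\eta$. If there is no such word, then $G(x)=G_\emptyset(x)$.

The hypothesis holds if the $G_\eta$ are constants with $|G_\eta-G_{\eta^-}|=O(\theta^{|\eta|})$ and $\theta<\rho^k$.

**Proof.** By (A), the cubes $Q_\eta$ of one length are disjoint, so the series converges in $C^k$. By (B), $\chi_{\eta^-}=1$ on $Q_\eta$. The partial sums therefore telescope, which gives (i) and (ii). □

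In Examples 7.1 and 7.2, the first coordinate is called $t$. We construct an integer $R\ge2M$ and a function $G$ such that, for every infinite word $\omega$, with $c(\omega)=\sum_i\omega_iR^{-i}$ and $t(\omega)$ the first coordinate of $x(\omega)$,

$$G(x(\omega))=c(\omega),\qquad G'(x(\omega))=0,\qquad G>c(\omega)\ \text{ wherever }\ t>t(\omega).\tag{12}$$

Then $x(\omega)$ is a global minimizer of $-t$ under either constraint $G\le c(\omega)$ or $G=c(\omega)$, and it has no multiplier. The numbers $c(\omega)$ form a self-similar set of dimension $\log M/\log R$.

**Example 7.1.** Take $N=1$, $x(\omega)=y(\omega)$, $R=2\rho^{-k}$, and $G_\eta=c(\eta)+R^{-|\eta|}$. Lemma 7.1 applies and gives the equalities in (12).

Both $t(\omega)$ and $c(\omega)$ increase strictly in lexicographic order, so the inequality holds at the points $x(\omega')$. At any other $t>t(\omega)$, let $\eta$ be the word in Lemma 7.1(ii), possibly empty. Since the constants decrease along prefixes, $G(t)\ge G_\eta$. The word $\eta$ is lexicographically at least the prefix of $\omega$ of the same length, so $G_\eta>c(\omega)$.

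As $\ell\to\infty$, the dimension tends to $1/k$.

**Example 7.2.** We use $N+1$ variables $(t,y)$. Take

$$\theta=\frac1{2\max\{M,\rho^{1-k}\}},\qquad R=\theta^{-2},\qquad t(\omega)=\sum_i\omega_i\theta^i,\qquad x(\omega)=(t(\omega),y(\omega)).$$

Properties (A) and (B) hold. Set

$$G_\eta(t,y)=c(\eta)+4M(t-t(\eta))^2.$$

If $|\eta|=i$, the difference $G_\eta-G_{\eta^-}$ is affine in $t$, with slope $O(\theta^i)$ and value $O(\theta^{2i})$ at $t(\eta)$. Its product with $\chi_\eta$ has $C^k$ norm $O(\theta^i\rho^{i(1-k)})=O(2^{-i})$. Lemma 7.1 gives the equalities in (12).

Pad finite words with zeros. If $\omega'$ precedes $\omega$ lexicographically, the first difference being at position $i$, then

$$t(\omega)-t(\omega')\ge\theta^i/2,\qquad 0<c(\omega)-c(\omega')\le M\theta^{2i}\le4M(t(\omega)-t(\omega'))^2.$$

It follows that $G_\eta(t,y)>c(\omega)$ for every $\eta$ and every $t>t(\omega)$. It also follows that $c(\omega')>c(\omega)$ when $t(\omega')>t(\omega)$. By Lemma 7.1, (12) holds.

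As $\ell\to\infty$, the dimension tends to $\min\{1/2,\ N/(2k-2)\}$.

**Example 7.3.** We construct a program with two equalities in $N$ variables. Put $R=2\max\{M,\rho^{-2k}\}$, and let $S$ be the set of numbers $c(\omega)=\sum_i\omega_iR^{-i}$, with $\omega$ infinite. For a finite word $\zeta$, the number

$$\tilde c(\zeta)=c(\zeta)+\tfrac34R^{-|\zeta|}$$

is not in $S$. Indeed, the elements of $R^{|\zeta|}S$ have fractional part less than $1/2$.

Let $G_\eta=(\tilde c(\eta_{\rm odd}),\tilde c(\eta_{\rm even}))$, where the two subwords consist of the letters in odd and in even positions. Lemma 7.1 applies with $\theta=R^{-1/2}$.

The points $G_\eta$ and $G_{\eta^-}$ share a coordinate, which is not in $S$. The segment joining them therefore misses $S\times S$. Hence, for each $u\in S\times S$, the equation $G(x)=u$ has exactly one solution, and $G'$ vanishes there. With the cost $f(x)=x_1$, we get $E\supset S\times S$.

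As $\ell\to\infty$, the dimension $2\log M/\log R$ of $S\times S$ tends to $\min\{2,N/k\}$.

**Example 7.4.** We construct a program with one inequality and one equality. Start from a function $G^1(x)$ given by Example 7.1 or 7.2. Denote its number of letters by $K$, keep its $R$ and $c$, and let $\gamma$ be the limit of $\log K/\log R$.

Perform a second gluing in $N>k$ new variables $y$. For this gluing, let $\ell$ be the largest integer with $(8\ell)^k<R$. When $R$ is large, $2M\ge R$. Put $L=\lfloor R/K\rfloor$ and

$$a(\eta)=\sum_iK(\eta_i\bmod L)R^{-i},\qquad b(\eta)=\sum_i\eta_i(2M)^{-i},\qquad G_\eta=\big(a(\eta)+2MR^{-|\eta|},\ b(\eta)\big).$$

Lemma 7.1 gives a map $(G^2,G^3)$. At each $y(\omega)$, it has value $(a(\omega),b(\omega))$ and zero derivative. We claim that

$$G^3(y)=b(\omega)\quad\Longrightarrow\quad G^2(y)\ge a(\omega).\tag{13}$$

Note that $a(\omega)\le a(\eta)+R^{-|\eta|}$ when $\omega$ extends $\eta$. The claim is clear where the map equals $G_\emptyset$. It holds at the points $y(\omega')$ because $b$ is injective on infinite words.

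Otherwise, the value of the map is $(1-\lambda)G_{\eta^-}+\lambda G_\eta$, with $|\eta|=i$ and $0\le\lambda\le1$. Then $b(\omega)\in[b(\eta^-),b(\eta)]$, which forces $\omega$ to extend $\eta^-$. If $\omega$ also extends $\eta$, both endpoints have first coordinate at least $a(\omega)$, and (13) follows. If it does not, then

$$b(\eta)-b(\omega)\ge\tfrac12(2M)^{-i},\qquad b(\eta)-b(\eta^-)\le M(2M)^{-i}.$$

Thus $1-\lambda\ge1/(2M)$, and $G^2(y)\ge a(\eta^-)+R^{1-i}\ge a(\omega)$. This proves (13).

Consider the problem

$$\min\,-t,\quad\text{s.t.}\quad G^1(x)+G^2(y)\le u_1,\qquad G^3(y)=u_2.$$

For $u=(c(\omega')+a(\omega),\,b(\omega))$, relations (12) and (13) show that $(x(\omega'),y(\omega))$ is a global solution. Both constraint gradients vanish there, so there is no multiplier.

These right-hand sides form a self-affine carpet. We use McMullen's formula (Ref. 15). Let $R'\ge R\ge2$ be integers, and let $\mathcal D\subset\{0,\dots,R-1\}\times\{0,\dots,R'-1\}$ be nonempty. The set of points $(\sum_i v_iR^{-i},\sum_iw_iR'^{-i})$ with all $(v_i,w_i)\in\mathcal D$ has dimension

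$$\log_R\sum_v n_v^{\log R/\log R'},$$

where $n_v$ is the number of elements of $\mathcal D$ with first component $v$.

Here $R'=2M$, and $KL$ values of $v$ have $n_v\ge\lfloor M/L\rfloor$. Hence

$$\dim E\ge\frac{\log(KL)}{\log R}+\frac{\log\lfloor M/L\rfloor}{\log(2M)}.$$

As $R\to\infty$, we have $\log L/\log R\to1-\gamma$ and $\log M/\log R\to N/k$. The lower bound therefore tends to $2-k(1-\gamma)/N$.

**Proof of the Lower Bounds on $D$ in Theorem 2.1.** An example can be enlarged in three ways: by an unused variable, by an inequality $0\le u_i$, or by a new variable together with the equality that sets it equal to $u_i$. None of these increases the codimension of the exceptional set.

Example 7.1, and Example 7.2 with $N=\nu$ if $\nu\ge1$, then give $D\ge p-1+\delta$ in all cases. Example 7.3 with $N=\nu+2$ completes (ii).

For (iii), use Example 7.4 twice. Starting from Example 7.1, we have $\gamma=1/k$ and $N=n-1$, which gives $p-D\le(k-1)/(n-1)$. Starting from Example 7.2 in $k$ variables, we have $\gamma=1/2$ and $N=n-k$, which gives $p-D\le k/(2n-2k)$. In either case, if the requirement $N>k$ fails, the corresponding quantity is at least $1/2$, and there is nothing to prove.

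All solutions used in these examples are global. □

Our last example shows that Theorem 3.1 cannot be obtained from a generic constraint qualification.

**Example 7.5.** Take $N>k$, $\ell$ large, and $G_\eta=\sum_i\eta_iM^{-i}$. Lemma 7.1 gives a function $G$ that maps the compact set $Y$ of the points $y(\omega)$, $\omega$ infinite, onto $[0,1]$. Its first and second derivatives vanish on $Y$.

Let $\varphi\ge0$ be a smooth function whose zero set is $\{0\}\times Y$. Put

$$g(t,y)=t^2+G(y),\qquad f=\varphi-g.$$

For $u\in[0,1]$, the global minimizers of $f$ subject to $g\le u$ are exactly the points $(0,y)$ with $y\in Y$ and $G(y)=u$. At such a point, $g'=0$. Nearby feasible points $(t,y')$ satisfy $t^2=o(|y'-y|^2)$, so the tangent cone lies in $\{t=0\}$.

Guignard's condition, which is the weakest constraint qualification (Gould and Tolle, Ref. 16), therefore fails at every global solution, for every $u\in[0,1]$. Nevertheless, Theorem 3.1 gives $\dim E\le1/2$ for this constraint and any $C^1$ cost.

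## References

1. BONNANS, J. F., *Directional Derivatives of Optimal Solutions in Smooth Nonlinear Programming*, Journal of Optimization Theory and Applications, Vol. 73, pp. 27–45, 1992.
2. GOLLAN, B., *On the Marginal Function in Nonlinear Programming*, Mathematics of Operations Research, Vol. 9, pp. 208–221, 1984.
3. GAUVIN, J., and JANIN, R., *Directional Behaviour of Optimal Solutions in Nonlinear Mathematical Programming*, Mathematics of Operations Research, Vol. 13, pp. 629–649, 1988.
4. BONNANS, J. F., and SHAPIRO, A., *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.
5. CLARKE, F. H., *A New Approach to Lagrange Multipliers*, Mathematics of Operations Research, Vol. 1, pp. 165–174, 1976.
6. BURKE, J. V., *Calmness and Exact Penalization*, SIAM Journal on Control and Optimization, Vol. 29, pp. 493–497, 1991.
7. SPINGARN, J. E., and ROCKAFELLAR, R. T., *The Generic Nature of Optimality Conditions in Nonlinear Programming*, Mathematics of Operations Research, Vol. 4, pp. 425–430, 1979.
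8. FEDERER, H., *Geometric Measure Theory*, Springer, New York, 1969.
9. BOLTE, J., HOCHART, A., and PAUWELS, E., *Qualification Conditions in Semialgebraic Programming*, SIAM Journal on Optimization, Vol. 28, pp. 1867–1891, 2018.
10. RIFFORD, L., *Subdifferentials and Minimizing Sard Conjecture in Sub-Riemannian Geometry*, arXiv:2302.02660, 2023.
11. MORSE, A. P., *The Behavior of a Function on Its Critical Set*, Annals of Mathematics, Vol. 40, pp. 62–70, 1939.
12. MOREIRA, C. G., *Hausdorff Measures and the Morse–Sard Theorem*, Publicacions Matemàtiques, Vol. 45, pp. 149–162, 2001.
13. WHITNEY, H., *A Function Not Constant on a Connected Set of Critical Points*, Duke Mathematical Journal, Vol. 1, pp. 514–517, 1935.
14. KAUFMAN, R., *A Singular Map of a Cube onto a Square*, Journal of Differential Geometry, Vol. 14, pp. 593–594, 1979.
15. McMULLEN, C., *The Hausdorff Dimension of General Sierpiński Carpets*, Nagoya Mathematical Journal, Vol. 96, pp. 1–9, 1984.
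16. GOULD, F. J., and TOLLE, J. W., *A Necessary and Sufficient Qualification for Constrained Optimization*, SIAM Journal on Applied Mathematics, Vol. 20, pp. 164–172, 1971.
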